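# A COUNTING PROOF OF STABILITY FOR NETWORKS WITH LEARNED ACTIVATION FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the stability theorem of Eisenach, Liu and Wang for neural networks with learned Fourier activation functions. The theorem says that $T$ steps of norm-constrained stochastic gradient descent on $n$ examples have uniform stability at most $T/(n-1)$. The original argument estimates first and second derivatives through every layer and then applies a theorem on non-convex optimization. Ours bounds the output of one layer and counts the visits to one training example. It estimates no derivatives, uses no outside result, and gives the bound $T/n$ for all network sizes and step sizes.

## 1 INTRODUCTION

Learning the activation functions of a network enlarges the class of models it can represent, so it is natural to ask whether the network still generalizes. Eisenach et al. (2016) study this question for activations given by truncated Fourier series. Their main result, Theorem 4.8, states that stochastic gradient descent (SGD) has uniform stability $\epsilon_{stab}\le T/(n-1)$, with the loss rescaled to $[0,1]$. In particular, $\epsilon_{stab}\to0$ when $T=\mathcal O(\sqrt n)$.

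Their argument controls how quickly two runs of SGD drift apart. This takes eleven lemmas about the network, two inductions on depth, and the non-convex stability theorem of Hardt et al. (2015).

For a bound of this size, the drift does not matter. Runs on two neighboring data sets are identical unless they read the example on which the sets differ, and the expected number of such reads is $T/n$. This observation is well known (see Section 2). Our point is that it replaces the entire analytic part of the proof.

This paper contributes:

- A self-contained proof of the theorem in a few lines, with $T/n$ in place of $T/(n-1)$ and no restriction to "practical" parameter values,
- The same guarantee for the unsmoothed activations, and an explicit bound for the loss before rescaling, and
- Two examples, independent of the proof, showing that the smoothness used in the original argument can fail and that the rescaling cannot be omitted.

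## 2 RELATED WORKS

Uniform stability is due to Bousquet & Elisseeff (2002). Elisseeff et al. (2005) extend it to randomized methods such as bagging. Making an algorithm stable by showing it only a random part of the data is a standard device, used for example by Shalev-Shwartz et al. (2010) and Dagan & Feldman (2020). Our counting step is an instance of it, and we claim no novelty for the idea.

The closest argument is Lemma 3.11 of Hardt et al. (2015). For a nonnegative Lipschitz loss and $t_0\le n$, it bounds the stability by $(t_0/n)\sup f$ plus a multiple of the expected final distance between the runs, conditioned on their agreeing at time $t_0$. Proving that the network loss is bounded and Lipschitz and then taking $t_0=T$ is the shortest route to the theorem that we can assemble from published results on SGD. We keep only the first term of that lemma. This removes the Lipschitz verification, the distance between parameters, and the conditioning. Bassily et al. (2020, Appendix F) use the same sampling event for nonsmooth convex Lipschitz losses.

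Later work on learned activations also proceeds through derivatives. Cirillo et al. (2019) treat kernel activation functions by checking the boundedness, Lipschitz and smoothness hypotheses of Hardt et al. We know of no earlier written simplification of the theorem of Eisenach et al.

## 3 NETWORKS WITH FOURIER ACTIVATIONS

This section recalls the model of Eisenach et al. They use $T$ for both the truncation length and the number of steps. We write $\tau$ for the former.

### 3.1 The Activation Functions

Let $k=\lceil n^{1/7}\rceil$, $r=L-\tau$ with $\tau\ge0$, and $0<\epsilon\le r$. Each hidden node has its own trainable polynomial

$$S(u)=a_0+\sum_{d=1}^{k}\big(a_d\cos(d\pi u/L)+b_d\sin(d\pi u/L)\big).$$

**Definition 3.1.** The activation $\mathrm{NPF}_\epsilon(L,\tau)$ is

$$\sigma(u)=(1-\lambda(u))\,S(u)+\lambda(u)\,S(r\operatorname{sgn}u),$$

where $\lambda(u)$ is $(|u|-r+\epsilon)/(2\epsilon)$ clipped to $[0,1]$. The unsmoothed activation $\mathrm{NPF}(L,\tau)$ is given by the same formula with $\lambda(u)=\mathbf 1\{|u|>r\}$.

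These are their Definitions A.2 and A.1, with the cases merged into one formula.

### 3.2 The Loss and the Training Procedure

The network has $Q\ge1$ fully connected hidden layers of $p$ nodes. An affine map sends the last hidden layer to logits $g_1,\dots,g_c$, where $c\ge2$. For parameters $w$ and an example $z=(x,y)$, the softmax negative log-likelihood is

$$f(w,z)=\log\sum_{l=1}^{c}\exp(g_l-g_y).$$

The max-norm constraints define a set $\Omega$. In it, each row of each weight matrix has Euclidean norm at most $N$, each bias has absolute value at most $N_0$, and each Fourier coefficient has absolute value at most $M$. All three constants are positive.

On data $D=(z_1,\dots,z_n)$, SGD starts from $w_0\in\Omega$ and returns $A(D)=w_T$, where

$$w_t=\Pi_\Omega\big(w_{t-1}-\alpha_t\nabla f(w_{t-1},z_{i_t})\big),\qquad t=1,\dots,T.$$

Here $\Pi_\Omega$ is the projection onto $\Omega$. Where the gradient does not exist, any fixed measurable convention may be used. Training on a rescaled loss only changes the step sizes $\alpha_t$.

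The initial point and the indices are drawn independently of the data, and each $i_t$ is uniform on $\{1,\dots,n\}$. The indices may depend on each other. This covers both sampling rules of Hardt et al.: independent draws, and cycling through a random permutation.

## 4 UNIFORM STABILITY BY COUNTING

We use the same notion of stability as Hardt et al. and Eisenach et al.

**Definition 4.1.** The uniform stability of $A$ with respect to a loss $\ell$ is

$$\epsilon_{stab}(\ell)=\sup_{D,D',z}\mathbb E_A\big[\ell(A(D),z)-\ell(A(D'),z)\big],$$

where $D,D'$ range over data sets of size $n$ that differ in at most one position.

Eisenach et al. rescale $f$ into $[0,1]$ before stating their theorem (their Section 4.1). The next lemma shows that this is possible, and it is all we need to know about the network. Its estimate of the logits also appears in their Lemma A.5.

**Lemma 4.2.** Let $G=N\sqrt p\,(2k+1)M+N_0$ and $B=\log c+2G$. Then $0\le f(w,z)\le B$ for all $w\in\Omega$ and all $z$.

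*Proof.* We have $|S|\le(2k+1)M$. Each value of $\sigma$ is a convex combination of two values of $S$, so $|\sigma|\le(2k+1)M$ whatever its input. The last hidden layer therefore has Euclidean norm at most $\sqrt p\,(2k+1)M$, and Cauchy–Schwarz gives $|g_l|\le G$. The sum defining $f$ has $c$ positive terms. Each is at most $e^{2G}$, and the term $l=y$ equals $1$. □

**Theorem 4.3.** Train a network with $\mathrm{NPF}_\epsilon(L,\tau)$ or $\mathrm{NPF}(L,\tau)$ activations by $T$ steps of max-norm constrained SGD on $n\ge2$ examples, with arbitrary step sizes. Let $\ell$ be $f/B$, or any other measurable loss with values in $[0,1]$ on $\Omega$. Then, for all $L,\tau,\epsilon,Q$ and $p$,

$$\epsilon_{stab}(\ell)\le\frac Tn\le\frac T{n-1}.$$

In particular, $\epsilon_{stab}(\ell)\to0$ as $n\to\infty$ if $T=\mathcal O(\sqrt n)$, or more generally if $T=o(n)$.

*Proof.* Fix $z$, and let $D,D'$ agree outside position $j$. Run SGD on both with the same initial point and the same indices. If no $i_t$ equals $j$, the runs perform the same computation and return the same parameters. Otherwise their losses differ by at most $1$. In either case,

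$$\ell(A(D),z)-\ell(A(D'),z)\le\sum_{t=1}^{T}\mathbf 1\{i_t=j\}.$$

Each summand has expectation $1/n$. □

This completes the proof of the main theorem. Its consequence for generalization follows in the usual way. Let $R_D[w]$ and $R[w]$ be the empirical and population risks for a given loss, with $D$ drawn i.i.d. Theorem 2.2 of Hardt et al. (2015) states that

$$\big|\mathbb E_{D,A}\big[R_D[A(D)]-R[A(D)]\big]\big|\le\epsilon_{stab}.$$

**Corollary 4.4.** The expected generalization gap has absolute value at most $T/n$ for the rescaled loss and for the classification error. For the unscaled loss $f$, both the stability and this absolute value are at most $BT/n$. With $p,c,N,N_0,M$ fixed and $T=\mathcal O(\sqrt n)$, the latter bound is $\mathcal O(n^{-5/14})$.

*Proof.* Combine Theorem 4.3 with the inequality above, using $\epsilon_{stab}(f)=B\,\epsilon_{stab}(f/B)$ and $B=\mathcal O(n^{1/7})$. □

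## 5 COMPARISON WITH THE ORIGINAL STATEMENT

We now examine two features of the original formulation. Nothing in Section 4 depends on this section.

### 5.1 The Lipschitz and Smoothness Constants

Eisenach et al. phrase their conclusion as holding because a Lipschitz constant $K$ and a smoothness constant $\beta$ are sufficiently large. For non-increasing steps $\alpha_t\le c_0/t$, the bound they take from Hardt et al. can be written as

$$\frac{T}{n-1}\Big(1+\frac1q\Big)\Big(\frac{2c_0K^2}{T}\Big)^{1/(q+1)},\qquad q=\beta c_0.$$

This tends to $T/(n-1)$ as $\beta\to\infty$ with $K$ fixed. Theorem 4.3 gives the conclusion with no condition on either constant, so we neither use nor reprove their estimates of $K$ and $\beta$ (their Theorems 4.6 and 4.7). Avoiding the second estimate also closes a gap, since a finite $\beta$ need not exist.

**Proposition 5.1.** Suppose $0<\epsilon<r$ and $N_0>r-\epsilon$. With $\mathrm{NPF}_\epsilon(L,\tau)$ activations, there is an example $z$ for which $f(\cdot,z)$ fails to be differentiable at an interior point of $\Omega$.

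*Proof.* The linear blending in Definition 3.1 leaves a corner at $r-\epsilon$. Appendix A.1 gives the computation. □

### 5.2 The Rescaling of the Loss

The original bound must be read for the rescaled loss, as the next example shows.

**Proposition 5.2.** Let $c=2$, $T=1$, $w_0=0$ and $\alpha_1=2N_0$. Then $\epsilon_{stab}(f)\ge2N_0/n$.

*Proof.* The single step moves only the output biases, in a direction set by the sampled label. Appendix A.2 gives the computation. □

For $N_0>1$ this lower bound exceeds $T/(n-1)$. Moreover, $2N_0/B\to1$ as $N_0\to\infty$ with the other quantities fixed. Hence $T/n$ in Theorem 4.3 cannot be replaced by $\theta T/n$ for any universal constant $\theta<1$.

## 6 DISCUSSION AND CONCLUSIONS

The stability theorem rests on two facts: the loss is bounded, and a short run of SGD rarely reads any given example. The proof of Theorem 4.3 never uses the form of the update. It therefore also covers convolution layers, dropout, momentum and two-stage training, provided the loss lies in $[0,1]$ and the data are accessed only through the sampled indices. With mini-batches of size $b$, the sum has $bT$ indicators and the bound is $bT/n$.

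The proof also shows the limits of the theorem. Like the original bound, ours is vacuous after one epoch. Neither explains the test performance reported by Eisenach et al., whose networks train for dozens of epochs. A guarantee in that regime would have to use more about the model than boundedness.

## A COMPUTATIONS FOR THE TWO EXAMPLES

### A.1 Failure of Smoothness

*Proof of Proposition 5.1.* Choose a node in the last hidden layer. Give it bias $u$, coefficient $a_1=M/2$, and weight $N/2$ into the first logit. Set all other parameters to zero. For $u$ near $u_0=r-\epsilon$, this point lies in the interior of $\Omega$. On any example with label $1$, the loss is $\varphi(\sigma(u))$, where

$$\varphi(s)=\log\big(1+(c-1)e^{-Ns/2}\big)$$

is smooth and $\varphi'$ never vanishes.

Just to the left of $u_0$ we have $\sigma=S$. Just to the right,

$$\sigma(u)=S(u)+\frac{u-u_0}{2\epsilon}\big(S(r)-S(u)\big).$$

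The one-sided derivatives of $\sigma$ at $u_0$ thus differ by $(S(r)-S(u_0))/(2\epsilon)$. This is nonzero, because $S(u)=(M/2)\cos(\pi u/L)$ is strictly decreasing on $[0,L]$ and $0<u_0<r\le L$. The one-sided derivatives of $\varphi\circ\sigma$ therefore differ as well. □

### A.2 The Lower Bound

*Proof of Proposition 5.2.* Write the logits as $g=Wh+v$, where $h$ is the last hidden layer and $v$ is the output bias. Each entry of $h$ is bounded in absolute value by the sum of the absolute values of its node's Fourier coefficients. So $W$ and $h$ are both $\mathcal O(\|w\|)$, and $g=v+\mathcal O(\|w\|^2)$ near $w=0$.

It follows that $f$ is differentiable at $0$, with gradient supported on $v$. This gradient is $(-\tfrac12,\tfrac12)$ for label $1$ and $(\tfrac12,-\tfrac12)$ for label $2$. One step gives $v=(N_0,-N_0)$ or $v=(-N_0,N_0)$ respectively, with all other parameters zero. Both points lie in $\Omega$.

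Let every label in $D'$ be $1$, and form $D$ by changing one label to $2$. Take a test example with label $1$. With probability $1/n$ the changed example is drawn, and the losses differ by

$$\log(1+e^{2N_0})-\log(1+e^{-2N_0})=2N_0.$$

Otherwise they are equal. □
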